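\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\dv}{div}
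\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}

\title[Stabilization of a linearized fluid-solid system]
{Stabilization of a linearized fluid-solid system:\\
A short proof by the Stokes modes of the container}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the linearization at rest of the system which couples a
self-propelled solid with a viscous incompressible fluid, in dimension 2 or 3.
The solid and its bounded container are smooth and do not touch. Court proved
that a velocity imposed on the boundary of the solid can stabilize this system
at any exponential rate, and that it can be given by a feedback operator of
finite rank. We give a short proof of both statements. Each Stokes
eigenfunction of the container without the solid yields an explicit controlled
solution. These eigenfunctions are analytic, so no nonzero finite sum of them
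is rigid on the solid. This implies at once that the fast ones can cancel all
the slow modes of the coupled system. The proof uses no adjoint system, no
controllability criterion, no Carleman estimate and no pole placement theorem.
\end{abstract}

\maketitle

\section{Introduction}

A solid which changes its shape in a viscous fluid sets the fluid in motion,
and is moved by it in return. Court \cite{Court1,Court2} studied how this
mechanism can drive both of them to rest at a prescribed exponential rate. The
purpose of this paper is to give a short proof of the main theorem of
\cite{Court1}, which deals with the linearized system.

\subsection{The model}
Let $d\in\{2,3\}$. The container $\cO$ and the reference position $\cS$ of the
solid are bounded connected open subsets of $\R^d$ with smooth boundaries, and
$\overline{\cS}\subset\cO$. The fluid fills $\cF=\cO\setminus\overline{\cS}$,
and $n$ is the unit normal pointing out of $\cF$. The fluid has viscosity
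$\nu>0$ and stress tensor
\[
\sigma(U,P)=2\nu D(U)-P\,\mathrm{Id},\qquad D(U)=\tfrac12(\nabla U+\nabla U^T).
\]
The solid has mass $M>0$ and a symmetric positive definite inertia matrix
$I_0$. Its motion consists of a rigid displacement, governed by Newton's laws,
and of a deformation, which is the control. When $d=2$ we regard the plane as
horizontal in $\R^3$: positions and velocities are horizontal, angular
velocities are vertical, and $I_0$ is a positive scalar.

\subsection{The linearized system}
After linearization at rest, the deformation appears only through its velocity
$\zeta$ on $\p\cS$. The velocity $U$ and the pressure $P$ of the fluid, and the
linear and angular velocities $H'$ and $\Omega$ of the solid, satisfy for $t>0$
\begin{gather}
\p_tU-\dv\sigma(U,P)=0\quad\text{in }\cF,\label{stokes}\\
\dv U=0\ \text{ in }\cF,\qquad U=0\ \text{ on }\p\cO,\qquad
U=H'+\Omega\wedge y+\zeta\ \text{ on }\p\cS,\label{kin}\\
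MH''=-\int_{\p\cS}\sigma(U,P)n,\qquad
I_0\Omega'=-\int_{\p\cS}y\wedge\sigma(U,P)n.\label{newton}
\end{gather}
The initial condition is
\begin{equation}\label{init}
U(0)=u_0,\qquad H'(0)=h_1,\qquad\Omega(0)=\omega_0 .
\end{equation}
We call the data $(u_0,h_1,\omega_0)$ \emph{compatible} if $u_0\in\bH^1(\cF)$ and
\[
\dv u_0=0\ \text{ in }\cF,\qquad u_0=0\ \text{ on }\p\cO,\qquad
u_0=h_1+\omega_0\wedge y\ \text{ on }\p\cS .
\]

\subsection{The main result and the method}
Court states his result in two forms. The following theorem contains the first
one, \cite[Theorem 1.1]{Court1}. Solutions are understood as in
Definition~\ref{defsol}.

\begin{theorem}\label{main}
Let $\cO$ and $\cS$ be as above, and let $\lambda>0$. There exist a constant
$C$ and a finite-dimensional space $\Xi$ of smooth vector fields on $\p\cS$,
all of zero flux, with the following property. For all compatible data there is
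a control $\zeta\in C^\infty([0,\infty);\Xi)$, with $\zeta(0)=0$, for which
system \eqref{stokes}--\eqref{init} has a unique solution. This solution is
strong, and for all $t\ge0$
\begin{equation}\label{decay}
\|U(t)\|_{\bL^2(\cF)}+|H'(t)|+|\Omega(t)|+\|\zeta(t)\|_{\bH^{3/2}(\p\cS)}
\le Ce^{-\lambda t}\big(\|u_0\|_{\bL^2(\cF)}+|h_1|+|\omega_0|\big).
\end{equation}
In particular $\zeta\in L^2(0,\infty;\bH^{3/2}(\p\cS))$.
\end{theorem}

The second form, \cite[Theorem 5.1]{Court1}, provides a feedback operator of
finite rank. It acts on the state $(\PP U,H',\Omega)$, where $\PP$ is the Leray
projector. We prove it in Theorem~\ref{feedback}, with an operator that does
not depend on the data. As in the operator formulation of \cite{Court1}, the
initial condition of the closed loop is imposed on that state.

The idea is to fill the solid with fluid. Let $f$ be a Stokes eigenfunction of
the whole container $\cO$, with eigenvalue $\gamma$. Take $U=e^{-\gamma t}f$ in
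$\cF$, and give the solid the linear and angular momenta that this flow has in
$\cS$. The result is an exact solution of \eqref{stokes}--\eqref{newton}, whose
control is the mismatch of the two velocities on $\p\cS$. On the other hand,
the uncontrolled system has only a finite number $N$ of \emph{slow} modes, with
decay rate at most $\lambda$. Suppose that a combination of these is orthogonal
to every $f$ with $\gamma>\lambda$. Then it is a finite sum of Stokes
eigenfunctions, hence analytic in $\cO$. It is also rigid on $\cS$ and zero on
$\p\cO$, so it vanishes. We can therefore select $N$ fast explicit solutions
whose slow components form an invertible matrix, and the controls are written
down with the inverse of this matrix.

The proof in \cite{Court1} follows the strategy of Raymond \cite{Raymond}. It
eliminates the pressure, studies an added-mass operator and constructs an
analytic semigroup. It then derives approximate controllability from the unique
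continuation theorem of Fabre and Lebeau \cite{FL}, and ends with pole
placement. The shortest alternative that we know is the Fattorini--Hautus
criterion in the form given by Badra and Takahashi \cite[Theorem 6]{BT1}, who
applied it in \cite{BT2} to a rigid body with a control on the outer wall. That
route avoids approximate controllability. One must still write the system as
$y'=Ay+Bu$ with an unbounded $B$, compute $B^*$, prove uniqueness for an
overdetermined eigenvalue problem, and invoke the abstract stabilization
theorem. Here these steps are replaced by Lemma~\ref{modes} and
Proposition~\ref{span}, and the only continuation principle needed is the
analyticity of harmonic functions. In exchange, we do not obtain the minimal
dimension of $\Xi$ as in \cite{BT1}, and the argument relies on linearizing at
rest and on controlling the whole of $\p\cS$, as in \cite{Court1}.

Several ingredients come from earlier work. The separation of slow and fast
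modes goes back to Triggiani \cite{Triggiani}. Test functions which are rigid
on the solid are standard; see for instance \cite{SST}. Fursikov
\cite{Fursikov} obtained stabilizing boundary controls as traces of solutions
in a larger domain. The change of unknowns in section~\ref{secreduce} is the
one used by Karafyllis \cite{Kar} for parabolic equations on an interval, and
\cite[Section 3]{Kar} already exploits a square matrix of liftings, assumed to
be invertible. Related one-dimensional constructions appear in \cite{CT,XXZ}.
What we have not found in the literature is the use of the modes of the
container as liftings for the coupled system, with the resulting proof of
invertibility.

\subsection{Plan}
Section~\ref{secdef} fixes the notation and lists the classical facts that we
use. Section~\ref{secvar} gives the variational formulation and the explicit
solutions. Section~\ref{secspan} contains the main step, and
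section~\ref{secstab} deduces the two theorems. Section~\ref{secdeform} shows
that the controls come from deformations of the solid which satisfy the
linearized self-propulsion constraints.

\section{Notation and classical facts}\label{secdef}

All spaces are real, and bold letters denote spaces of vector fields. Constants
$C$ depend only on $\cO$, $\cS$, $\nu$, $M$, $I_0$ and $\lambda$.

Let $\cR$ be the space of rigid fields $r(y)=\ell+\omega\wedge y$. We identify
$r$ with $(\ell,\omega)$, and we collect the unknowns in
$\bu=(U,H'+\Omega\wedge y)$. This is an element of $\cX=\bL^2(\cF)\times\cR$,
which we endow with the scalar product
\[
\langle(U,r),(\tilde U,\tilde r)\rangle
=\int_\cF U\cdot\tilde U+M\ell\cdot\tilde\ell+I_0\omega\cdot\tilde\omega
\]
and the associated norm $\|\cdot\|$. We set
\[
\cW=\{\phi\in\bH^1_0(\cO)\mid\dv\phi=0\},\qquad
\cV=\{\phi\in\cW\mid\phi|_\cS\in\cR\}.
\]
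We identify $\phi\in\cV$ with $(\phi|_\cF,\phi|_\cS)\in\cX$, and we denote by
$\cH$ the closure of $\cV$ in $\cX$. The data are compatible exactly when
$\bu_0=(u_0,h_1+\omega_0\wedge y)$ lies in $\cV$. For $\bu=(U,r)$ with
$U\in\bH^1(\cF)$, and for $\phi\in\cV$, let
\[
a(\bu,\phi)=2\nu\int_\cF D(U):D(\phi).
\]
Integration by parts gives $2\int_\cO|D(\phi)|^2=\int_\cO|\nabla\phi|^2$ on
$\cW$. Since $D(r)=0$ for $r\in\cR$, the form $a$ is coercive on $\cV$.

Every rigid field extends from $\cS$ to an element of $\cV$. Indeed, fix
$\chi\in C_c^\infty(\cO)$ equal to $1$ near $\overline\cS$, and set
\[
Er=\curl\Big(\chi\,\Big(\frac{\ell\wedge y}{d-1}-\frac{|y|^2}{2}\,\omega\Big)\Big).
\]
Then $E:\cR\to\cV$ is linear and $Er=r$ on $\cS$.

\begin{definition}\label{defsol}
A \emph{solution} of \eqref{stokes}--\eqref{newton} is a function
$\bu\in C([0,\infty);\cX)\cap H^1_{\rm loc}((0,\infty);\cX)$ such that, for
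almost every $t$, the equations hold with $U(t)\in\bH^2(\cF)$ and some
$P(t)\in H^1(\cF)$. It is \emph{strong} if $\bu\in H^1(0,T;\cX)$ and
$U\in L^2(0,T;\bH^2(\cF))$ for every $T>0$.
\end{definition}

We use the following classical facts.

\begin{itemize}
\item[(F1)] \emph{Spectral theorem.} Let $V\subset X$ be a dense and compact
embedding of infinite-dimensional Hilbert spaces, and let $q$ be a symmetric,
continuous and coercive form on $V$. Then $X$ has an orthonormal basis $(e_j)$,
whose span is a dense subspace of $V$, such that
$q(e_j,\phi)=\mu_j\langle e_j,\phi\rangle_X$ for all $\phi\in V$, with
$0<\mu_1\le\mu_2\le\dots\to\infty$. A vector $\sum v_je_j$ lies in $V$ if and
only if $\sum\mu_jv_j^2<\infty$.

\item[(F2)] \emph{Steady Stokes problem} \cite[Chapter I, \S2]{Temam}. Let
$\mathcal D$ be $\cF$ or $\cO$, and let $b\in\bL^2(\mathcal D)$. Let
$U\in\bH^1(\mathcal D)$ be divergence-free, with trace in
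$\bH^{3/2}(\p\mathcal D)$. Assume that $2\nu\int D(U):D(\phi)=\int b\cdot\phi$
for all divergence-free $\phi\in C_c^\infty(\mathcal D)^d$. Then
$U\in\bH^2(\mathcal D)$, there is $P\in H^1(\mathcal D)$ such that
$-\dv\sigma(U,P)=b$, and
$\|U\|_{\bH^2}\le C(\|b\|_{\bL^2}+\|U\|_{\bH^{3/2}(\p\mathcal D)})$.

\item[(F3)] \emph{Leray projector} \cite[Chapter I, Theorem 1.4]{Temam}. The
closure $\bL^2_\sigma(\cF)$ in $\bL^2(\cF)$ of the divergence-free fields of
$C_c^\infty(\cF)^d$ consists of the divergence-free fields whose normal trace
on $\p\cF$ is zero. The orthogonal projection $\PP$ onto this space has kernel
$\nabla H^1(\cF)$.

\item[(F4)] A harmonic distribution is a real-analytic function.
\end{itemize}

\section{Variational formulation: Two families of explicit solutions}\label{secvar}

\subsection{The variational equation}

\begin{lemma}\label{weak}
Consider a time at which $\bu'$ exists in $\cX$, and at which
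$U\in\bH^1(\cF)$ satisfies \eqref{kin} with $\zeta\in\bH^{3/2}(\p\cS)$. Then
\eqref{stokes} and \eqref{newton} hold, with $U\in\bH^2(\cF)$ and some
$P\in H^1(\cF)$, if and only if
\begin{equation}\label{var}
\langle\bu',\phi\rangle+a(\bu,\phi)=0\qquad\text{for all }\phi\in\cV.
\end{equation}
In that case
$\|U\|_{\bH^2(\cF)}\le C(\|\bu'\|+\|\bu\|+\|\zeta\|_{\bH^{3/2}(\p\cS)})$.
\end{lemma}

\begin{proof}
Let $\phi\in\cV$ be equal to $\ell+\omega\wedge y$ on $\cS$. If
$U\in\bH^2(\cF)$, $P\in H^1(\cF)$ and $\sigma=\sigma(U,P)$, Green's formula
shows that the left-hand side of \eqref{var} equals
\[
\int_\cF(\p_tU-\dv\sigma)\cdot\phi
+\Big(MH''+\int_{\p\cS}\sigma n\Big)\cdot\ell
+\Big(I_0\Omega'+\int_{\p\cS}y\wedge\sigma n\Big)\cdot\omega .
\]
Thus \eqref{stokes} and \eqref{newton} imply \eqref{var}. Conversely, assume
\eqref{var}. Test functions supported in $\cF$ and (F2) give the regularity,
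the estimate and \eqref{stokes}. The test functions $\phi=Er$, $r\in\cR$, then
give \eqref{newton}.
\end{proof}

\subsection{The free modes and the modes of the container}
By Rellich's theorem, (F1) applies to the form $a$ on $\cV\subset\cH$. It gives
an orthonormal basis $(e_j)$ of $\cH$ such that
\[
e_j\in\cV,\qquad a(e_j,\phi)=\mu_j\langle e_j,\phi\rangle\qquad(\phi\in\cV).
\]
These are the \emph{free modes}: $e^{-\mu_jt}e_j$ is a solution with $\zeta=0$.

We apply (F1) a second time, to $\cW$ and its closure in $\bL^2(\cO)$. This
closure has an orthonormal basis $(f_k)$ of Stokes eigenfunctions:
\begin{equation}\label{fk}
f_k\in\cW,\qquad 2\nu\int_\cO D(f_k):D(\phi)=\gamma_k\int_\cO f_k\cdot\phi
\qquad(\phi\in\cW),
\end{equation}
with $0<\gamma_k\to\infty$. We define
\[
r_k=\frac1M\int_\cS f_k+\Big(I_0^{-1}\int_\cS y\wedge f_k\Big)\wedge y,\qquad
g_k=(f_k|_\cF,r_k)\in\cX,\qquad \zeta_k=(f_k-r_k)|_{\p\cS}.
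\]
By construction $g_k$ satisfies \eqref{kin} with $\zeta=\zeta_k$. The flux of
$\zeta_k$ is zero, because $f_k-r_k$ is divergence-free in $\cS$. The next
lemma says that $e^{-\gamma_kt}g_k$ solves \eqref{var}.

\begin{lemma}\label{modes}
For all $\phi\in\cV$ we have
\[
\langle g_k,\phi\rangle=\int_\cO f_k\cdot\phi,\qquad
a(g_k,\phi)=\gamma_k\langle g_k,\phi\rangle .
\]
\end{lemma}

\begin{proof}
If $\phi=\ell+\omega\wedge y$ on $\cS$, the solid contributes
$\ell\cdot\int_\cS f_k+\omega\cdot\int_\cS y\wedge f_k=\int_\cS f_k\cdot\phi$
to $\langle g_k,\phi\rangle$. This proves the first identity. Since $D(\phi)=0$
in $\cS$, the second one is then \eqref{fk}.
\end{proof}

\section{Spanning the slow modes with fast ones}\label{secspan}

Fix $\lambda>0$. Let $N$ be the number of indices $j$ such that
$\mu_j\le\lambda$, and define
\[
\pi:\cX\to\R^N,\qquad \pi\bu=\big(\langle\bu,e_j\rangle\big)_{1\le j\le N}.
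\]
If $N=0$, the matrices below are empty and the controls are zero. The following
lemma is well known.

\begin{lemma}\label{analytic}
Each $f_k$ is real-analytic in $\cO$. In particular $\zeta_k$ is smooth.
\end{lemma}

\begin{proof}
By (F2) we have $-\nu\Delta f_k+\nabla p=\gamma_kf_k$ in $\cO$ for some $p$.
Taking the divergence shows that $p$ is harmonic. Hence
$w=\gamma_kf_k-\nabla p$ satisfies $-\nu\Delta w=\gamma_kw$, which means that
$w(y)\exp(s\sqrt{\gamma_k/\nu})$ is harmonic in $(y,s)\in\cO\times\R$. By (F4),
$p$ and $w$ are analytic, and so is $f_k$.
\end{proof}

\begin{proposition}\label{span}
The vectors $\pi g_k$ with $\gamma_k>\lambda$ span $\R^N$.
\end{proposition}

\begin{proof}
Let $\alpha\in\R^N$ be orthogonal to all of them, and set
$z=\sum_{j\le N}\alpha_je_j\in\cV\subset\cW$. By Lemma~\ref{modes},
\[
\int_\cO f_k\cdot z=\langle g_k,z\rangle=\alpha\cdot\pi g_k=0
\qquad\text{whenever }\gamma_k>\lambda .
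\]
So $z$ is a combination of the finitely many $f_k$ with $\gamma_k\le\lambda$,
and it is analytic in $\cO$. Since $D(z)$ vanishes in $\cS$, it vanishes in the
connected set $\cO$. Thus $\sum_{j\le N}\mu_j\alpha_j^2=a(z,z)=0$, and
$\alpha=0$.
\end{proof}

\section{Stabilization and construction of the feedback}\label{secstab}

\subsection{Reduction to an ordinary differential equation}\label{secreduce}
By Proposition~\ref{span} we can renumber the $f_k$ so that
$\gamma_1,\dots,\gamma_N>\lambda$ and $\pi g_1,\dots,\pi g_N$ is a basis of
$\R^N$. For $c\in\R^N$ we set
\[
Gc=\sum_{i=1}^Nc_ig_i,\qquad Zc=\sum_{i=1}^Nc_i\zeta_i,\qquad \Xi=Z(\R^N).
\]
We also introduce the $N\times N$ matrices
\[
B=\pi G,\qquad\Gamma=\diag(\gamma_1,\dots,\gamma_N),\qquad
\Lambda=\diag(\mu_1,\dots,\mu_N).
\]
The matrix $B$ is invertible.

Consider a control $\zeta=Zc$, with $c\in H^1_{\rm loc}((0,\infty);\R^N)$, and
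a function $\bu=Gc+v$ with the time regularity of Definition~\ref{defsol}. The
conditions $U\in\bH^1(\cF)$ and \eqref{kin} say exactly that $v\in\cV$. By
Lemmas~\ref{weak} and~\ref{modes}, $\bu$ is therefore a solution if and only
if, for almost every $t$,
\begin{equation}\label{eqv}
v\in\cV,\qquad
\langle v',\phi\rangle+a(v,\phi)=-\langle G(c'+\Gamma c),\phi\rangle
\qquad(\phi\in\cV).
\end{equation}
Taking $\phi=e_1,\dots,e_N$, we find that $x=\pi v$ then satisfies
\begin{equation}\label{slow}
x'+\Lambda x=-B(c'+\Gamma c).
\end{equation}
The next lemma shows that it is enough to control this equation.

\begin{lemma}\label{reduce}
Let $c\in C^1([0,\infty);\R^N)$ and $v_0\in\cH$. System
\eqref{stokes}--\eqref{newton} with $\zeta=Zc$ has a unique solution $\bu=Gc+v$
such that $v(0)=v_0$, and this solution is strong if $v_0\in\cV$. If moreover
\begin{equation}\label{hyp}
\|v_0\|\le R,\qquad |c(t)|+|c'(t)|+|x(t)|\le Re^{-\lambda t}\quad(t\ge0),
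\end{equation}
then $\|\bu(t)\|+\|\zeta(t)\|_{\bH^{3/2}(\p\cS)}\le CRe^{-\lambda t}$ for all
$t\ge0$.
\end{lemma}

\begin{proof}
Set $b=-G(c'+\Gamma c)$ and $b_j=\langle b,e_j\rangle$. By \eqref{eqv}, the
coordinates $v_j=\langle v,e_j\rangle$, $j\ge1$, must solve
$v_j'+\mu_jv_j=b_j$ with $v_j(0)=\langle v_0,e_j\rangle$. This gives
uniqueness. The solutions of these scalar equations satisfy
\[
v_j(t)^2\le2e^{-2\mu_jt}v_j(0)^2+\frac1{\mu_j}\int_0^tb_j^2,\qquad
\int_\delta^T(v_j')^2\le\mu_jv_j(\delta)^2+\int_\delta^Tb_j^2 ,
\]
by Duhamel's formula and by squaring the equation, respectively. Summing over
$j$, we see that $v=\sum v_je_j$ lies in $C([0,\infty);\cH)$ and that
$v(t)\in\cV$ for $t>0$. We also get $v\in H^1(\delta,T;\cH)$ for $0<\delta<T$,
and for $\delta=0$ if $v_0\in\cV$. Equation \eqref{eqv} holds for $\phi=e_j$,
hence for all $\phi\in\cV$. So $\bu$ is a solution, and the estimate of
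Lemma~\ref{weak} shows that it is strong if $v_0\in\cV$.

Finally, under \eqref{hyp}, the inequality $\mu_{N+1}>\lambda$ gives
\[
\Big\|\sum_{j>N}v_j(t)e_j\Big\|
\le Re^{-\mu_{N+1}t}+CR\int_0^te^{-\mu_{N+1}(t-s)}e^{-\lambda s}\dd s
\le CRe^{-\lambda t}.
\]
The rest of $\bu$, and $\zeta$, are bounded by $C(|x|+|c|)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Let $\bu_0\in\cV$. We take $v_0=\bu_0$ and
\[
c_i(t)=\beta_i\,\frac{e^{-\lambda t}-e^{-\gamma_it}}{\gamma_i-\lambda},
\qquad\text{where }\ \beta=B^{-1}(\lambda-\Lambda)\,\pi\bu_0 .
\]
Since $c(0)=0$, the strong solution given by Lemma~\ref{reduce} satisfies
\eqref{init}. Since $c'+\Gamma c=e^{-\lambda t}\beta$, the solution of
\eqref{slow} with $x(0)=\pi\bu_0$ is $x(t)=e^{-\lambda t}\pi\bu_0$. As
$\gamma_i>\lambda$, condition \eqref{hyp} holds with $R=C\|\bu_0\|$, and
\eqref{decay} follows. \qed

\subsection{The feedback operator}

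\begin{theorem}\label{feedback}
Let $\cO$ and $\cS$ be as in Theorem~\ref{main}, and let $\lambda>0$. There is
a continuous linear operator $\cK_\lambda:\bL^2(\cF)\times\cR\to\Xi$ such that,
for all compatible data, system \eqref{stokes}--\eqref{newton} with
\begin{equation}\label{closed}
\zeta=\cK_\lambda(\PP U,H',\Omega),\qquad
(\PP U,H',\Omega)(0)=(\PP u_0,h_1,\omega_0)
\end{equation}
has a unique solution. This solution satisfies \eqref{decay}.
\end{theorem}

\begin{proof}
We first rewrite \eqref{closed}. Define a bounded operator $J:\cX\to\cH$ by
\[
J(U,r)=Er+\big(\PP(U-Er|_\cF),0\big).
\]
By (F3), $J$ does take its values in $\cH$, and it is the identity on $\cV$,
hence on $\cH$. Moreover $J(U,r)$ depends only on $(\PP U,r)$, and it has the
same Leray projection and the same rigid part as $(U,r)$. So the initial
condition in \eqref{closed} means that $J\bu(0)=\bu_0$.

Fix $\varepsilon>0$ such that the matrix $\pi JG+\varepsilon B$ is invertible,
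and such that
\[
\Gamma_\varepsilon=\frac{\Gamma+\varepsilon B^{-1}\Lambda B}{1+\varepsilon}
\qquad\text{satisfies}\qquad
\Gamma_\varepsilon\xi\cdot\xi\ge\lambda|\xi|^2\quad(\xi\in\R^N).
\]
The first condition excludes at most $N$ values of $\varepsilon$, because $B$
is invertible. The second holds for all small $\varepsilon$, because
$\gamma_1,\dots,\gamma_N>\lambda$. We define
\[
\kappa=(\pi JG+\varepsilon B)^{-1}\pi J,\qquad\cK_\lambda=Z\kappa .
\]
The feedback law in \eqref{closed} then reads $\zeta=Z\kappa\bu$. If $\bu=Gc+v$
with $v\in\cH$ and $x=\pi v$, then $\pi J\bu=\pi JGc+x$, so that
\begin{equation}\label{equiv}
c=\kappa\bu\iff x=\varepsilon Bc .
\end{equation}
Note also that $x=\varepsilon Bc$ solves \eqref{slow} if and only if
$c'=-\Gamma_\varepsilon c$.

Let $\bu$ be a solution satisfying \eqref{closed}, and set $c=\kappa\bu$ and
$v=\bu-Gc$. By \eqref{eqv} and continuity, $v(t)\in\cH$ for all $t\ge0$. The
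two observations above give $c'=-\Gamma_\varepsilon c$. Together with
$J\bu(0)=\bu_0$, this yields
\begin{equation}\label{formula}
c(t)=e^{-t\Gamma_\varepsilon}\kappa\bu_0,\qquad v(0)=\bu_0-JG\kappa\bu_0 .
\end{equation}
Uniqueness now follows from Lemma~\ref{reduce}.

Conversely, define $c$ and $v(0)\in\cH$ by \eqref{formula}, and let $\bu$ be
the solution given by Lemma~\ref{reduce}. Then $J\bu(0)=\bu_0$, and therefore
$c(0)=\kappa\bu(0)$. By \eqref{equiv}, the two solutions $x$ and
$\varepsilon Bc$ of \eqref{slow} agree at $t=0$. They thus agree at all times,
so $c=\kappa\bu$ and \eqref{closed} holds. Finally
$\frac{\mathrm d}{\mathrm dt}|c|^2=-2\Gamma_\varepsilon c\cdot c\le-2\lambda|c|^2$.
Hence \eqref{hyp} holds with $R=C\|\bu_0\|$, and \eqref{decay} follows.
\end{proof}

\begin{remark}
Theorem 5.1 of \cite{Court1} is stated for the shifted system, which is the one
satisfied by $e^{\lambda t}\bu$, and it asks for a bound in
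$L^2(0,\infty;\cX)$. To obtain it, use the operator $\cK_{\lambda+1}$. The
feedback law is linear, so the shift does not change it, and \eqref{decay}
gives $\|e^{\lambda t}\bu(t)\|\le Ce^{-t}\|\bu_0\|$.
\end{remark}

\begin{remark}
The initial condition in \eqref{closed} bears on the state of the evolution
equation of \cite[Section 3.4]{Court1}. It says that $U(0)-u_0$ is a gradient.
This gradient is divergence-free, with normal trace $\zeta(0)\cdot n$ on
$\p\cS$ and $0$ on $\p\cO$. So \eqref{init} holds in full as soon as
$\zeta(0)\cdot n=0$. If $\zeta(0)\cdot n\neq0$, then \eqref{kin} and the
continuity of the normal trace rule out \eqref{init}, whichever continuous
feedback is used.
\end{remark}

\section{From the boundary velocity to an admissible deformation}\label{secdeform}

The two theorems are now proved. Our controls are combinations of finitely many
smooth fields, so it is also easy to derive them from deformations which are
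admissible in the sense of \cite[Definition 2.1]{Court1}. As in that paper, we
assume here that the solid is homogeneous and that $\int_\cS y\dd y=0$.

\begin{corollary}
Let $\zeta=Zc$ be the control constructed in Theorem~\ref{main} or in
Theorem~\ref{feedback} for the rate $\lambda+1$. There is a smooth map $X^*$ on
$\overline\cS\times[0,\infty)$ such that $X^*(y,0)=y$, $\p_tX^*=\zeta$ on
$\p\cS$, $e^{\lambda t}\p_tX^*\in H^1(0,\infty;\bH^3(\cS))$, and for all $t\ge0$
\[
\int_{\p\cS}\p_tX^*\cdot n=0,\qquad\int_\cS X^*=0,\qquad
\int_\cS y\wedge\p_tX^*=0 .
\]
\end{corollary}

\begin{proof}
Fix a nonzero function $\theta\ge0$ in $C_c^\infty(\cS)$. Since
$\int_\cS\theta\,r\cdot\tilde r$ is a scalar product on $\cR$, there is
$\tilde r_i\in\cR$ such that $\varphi_i=f_i-r_i-\theta\tilde r_i$ is orthogonal
to $\cR$ in $\bL^2(\cS)$. This means that $\int_\cS\varphi_i=0$ and
$\int_\cS y\wedge\varphi_i=0$. The field $\varphi_i$ is smooth on
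$\overline\cS$, and its trace $\zeta_i$ has zero flux. Since
$|c|+|c'|=O(e^{-(\lambda+1)t})$, the map
\[
X^*(y,t)=y+\sum_{i=1}^N\Big(\int_0^tc_i(s)\dd s\Big)\varphi_i(y)
\]
has all the required properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT1} M. Badra and T. Takahashi,
\emph{On the Fattorini criterion for approximate controllability and
stabilizability of parabolic systems},
ESAIM Control Optim. Calc. Var. \textbf{20} (2014), 924--956; arXiv:1401.7636.

\bibitem{BT2} M. Badra and T. Takahashi,
\emph{Feedback stabilization of a fluid-rigid body interaction system},
Adv. Differential Equations \textbf{19} (2014), 1137--1184.

\bibitem{CT} J.-M. Coron and E. Tr\'elat,
\emph{Global steady-state controllability of one-dimensional semilinear heat
equations}, SIAM J. Control Optim. \textbf{43} (2004), 549--569.

\bibitem{Court1} S. Court,
\emph{Stabilization of a fluid-solid system, by the deformation of the
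self-propelled solid. Part I: The linearized system}, arXiv:1303.6832.

\bibitem{Court2} S. Court,
\emph{Stabilization of a fluid-solid system, by the deformation of the
self-propelled solid. Part II: The nonlinear system}, arXiv:1303.6834.

\bibitem{FL} C. Fabre and G. Lebeau,
\emph{Prolongement unique des solutions de l'\'equation de Stokes},
Comm. Partial Differential Equations \textbf{21} (1996), 573--596.

\bibitem{Fursikov} A. V. Fursikov,
\emph{Stabilizability of two-dimensional Navier--Stokes equations with help of
a boundary feedback control}, J. Math. Fluid Mech. \textbf{3} (2001), 259--301.

\bibitem{Kar} I. Karafyllis,
\emph{Lyapunov-based boundary feedback design for parabolic PDEs},
arXiv:1905.01701.

\bibitem{Raymond} J.-P. Raymond,
\emph{Feedback stabilization of a fluid-structure model},
SIAM J. Control Optim. \textbf{48} (2010), 5398--5443.

\bibitem{SST} J. A. San Mart\'in, V. Starovoitov and M. Tucsnak,
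\emph{Global weak solutions for the two-dimensional motion of several rigid
bodies in an incompressible viscous fluid},
Arch. Ration. Mech. Anal. \textbf{161} (2002), 113--147.

\bibitem{Temam} R. Temam,
\emph{Navier--Stokes Equations: Theory and Numerical Analysis},
AMS Chelsea, Providence, RI, 2001.

\bibitem{Triggiani} R. Triggiani,
\emph{On the stabilizability problem in Banach space},
J. Math. Anal. Appl. \textbf{52} (1975), 383--403.

\bibitem{XXZ} S. Xiang, Y. Xiao and C. Zhang,
\emph{Quantitative rapid boundary stabilization via modal decomposition and its
application to the Allen--Cahn equation}, arXiv:2607.03031.

\end{thebibliography}

\end{document}
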